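# On the Extrapolation Horizon of Scale-Limited Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that signals in a wavelet subspace are observed without noise on $[-T,T]$. The horizon $\Pi(T)$ is the half-length of the largest symmetric interval on which they are all determined. Lin and Kuo left open how $\Pi$ depends on $T$, on the scale and on regularity. We answer this question for orthonormal dyadic multiresolution analyses, with no condition on the time decay of the scaling function $\phi$. At unit scale, a function is a horizon if and only if it is nondecreasing, idempotent, and satisfies $\Pi(T)\ge T$, $\Pi(T+1)\ge\Pi(T)+1$ and $\Pi(2T)\le2\Pi(T)$. Every such function is attained by a real $\phi$ in one fixed Gevrey class. We also find the regularity threshold. For nondecreasing $\omega\ge0$, the condition $\int|\hat\phi(\xi)|^2e^{\omega(|\xi|)}d\xi<\infty$ forces $\Pi\equiv\infty$ if $\int_1^\infty\omega(\xi)\xi^{-2}d\xi$ diverges. Otherwise it is compatible with $\Pi(T)=T$ for all $T$.

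## 1 Introduction

A band-limited signal is analytic, so any segment determines it on the whole line. This fact underlies the extrapolation methods of Gerchberg [3] and Papoulis [14]. Xia, Kuo and Zhang [15] replaced the band limit by membership in a wavelet subspace $\mathcal P_J$, and the resulting algorithms were studied further in [9], [10].

In this scale-limited model a segment need not determine the signal. Lin and Kuo [9] identified the part that cannot be recovered as the subspace of signals vanishing on the observation interval $[-T,T]$. At the end of their Section 2 they considered the interval $[-\Pi,\Pi]$ on which recovery is possible, and left open the relation between $\Pi$, $T$, $J$ and regularity. Their problem has two parts. Which functions $T\mapsto\Pi$ can occur? How much extrapolation does a given regularity guarantee?

The earlier results known to us exhibit two behaviors. For spaces of analytic signals, as in [15], we have $\Pi=\infty$. For Daubechies scaling functions, Meyer [11] and Lemarié and Malgouyres [8] proved that the translates are locally linearly independent. Dobrić, Gundy and Hitczenko [2] extended this from intervals to sets of positive measure. In that case the data determine the signal exactly up to the next point of the grid $2^{-J}\mathbf Z$.

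We answer both questions for general multiresolution analyses. Invariance under shifts and nesting under dilation each impose one elementary inequality on the horizon. Our main result is that, beyond the properties implied by its definition, the horizon obeys no other law. Extrapolation can pass through every grid point and stop at the thirds, or it can stop on a Cantor set. All these behaviors occur within one Gevrey class. We also show that no weighted Fourier condition short of quasi-analyticity guarantees any extrapolation. The examples are perturbations of the sinc function, and we claim no fast time decay for them.

Several ingredients have earlier sources. Altering the Shannon model on small frequency sets is familiar from the theory of wavelet sets [1]. Functions with a gap and a spectrum of finite measure were constructed by Kargaev [6] and by Nazarov and Olevskii [13], and our successive corrections are in the spirit of those constructions. Deducing uniqueness from very good approximation along a subsequence is an idea of Bernstein and Beurling, see [7]. The new task is to create prescribed gaps in a refinable space while excluding unwanted gaps for every signal of that space.

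Section 2 states the classification and reduces it to a theorem on prescribed gaps. Section 3 gives a method of building multiresolution analyses. The gaps are created in Section 4, and reconstructability up to them is proved in Section 5. The regularity threshold is found in Section 6. Examples and concluding remarks follow in Sections 7 and 8.

## 2 Horizon of Scale-limited Extrapolation

A multiresolution analysis (MRA) is an increasing sequence of closed subspaces $\mathcal P_j\subset L^2(\mathbf R)$, with dense union and trivial intersection, such that $\{2^{j/2}\phi(2^jt-k)\}_{k\in\mathbf Z}$ is an orthonormal basis of $\mathcal P_j$. We write $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$. For nondecreasing $\omega:[0,\infty)\to[0,\infty)$, we call $\phi$ *$\omega$-regular* if
$$\int|\hat\phi(\xi)|^2e^{\omega(|\xi|)}\,d\xi<\infty .$$

Two signals give the same data when their difference vanishes almost everywhere on $(-T,T)$. The horizon at scale $J$ is therefore
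$$\Pi_J(T)=\sup\{T'\ge T:\ \text{every } f\in\mathcal P_J \text{ vanishing on }(-T,T)\text{ vanishes on }(-T',T')\}.$$
Dilation gives $\Pi_J(T)=2^{-J}\Pi_0(2^JT)$, so it suffices to study $\Pi=\Pi_0$. We put $\Pi(\infty)=\infty$.

**Lemma 1** *The horizon of every MRA satisfies, for all $T>0$,*
$$\Pi\text{ is nondecreasing},\qquad \Pi(T)\ge T,\qquad\Pi(\Pi(T))=\Pi(T),\tag{2.1}$$
$$\Pi(T+1)\ge\Pi(T)+1,\qquad \Pi(2T)\le2\Pi(T).\tag{2.2}$$

Proof: The definition gives (2.1). If $f\in\mathcal P_0$ vanishes for $|t|<T+1$, then $f(\cdot\pm1)$ vanish for $|t|<T$, and hence for $|t|<\Pi(T)$. So $f$ vanishes for $|t|<\Pi(T)+1$. If $f$ vanishes for $|t|<T$, then $f(\cdot/2)\in\mathcal P_0$ vanishes for $|t|<\Pi(2T)$. So $f$ vanishes for $|t|<\Pi(2T)/2$. □

These conditions have a simple meaning in terms of the set of *barriers* $B=\{T\in(0,\infty):\Pi(T)=T\}$. Condition (2.1) says that $B$ contains the positive limits of its decreasing sequences, and that
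$$\Pi(T)=\min\big(B\cap[T,\infty)\big),\qquad\min\emptyset=\infty .$$
Given this, (2.2) is equivalent to
$$b\in B,\ b>1\ \Longrightarrow\ b-1\in B,\qquad\qquad b\in B\ \Longrightarrow\ 2b\in B.\tag{2.3}$$
A nonempty set satisfying (2.3) is unbounded and meets every interval $[T,T+1)$. Hence either $\Pi_J\equiv\infty$ or $\Pi_J(T)<T+2^{-J}$ for all $T$. In particular, the gain $\Pi_J(T)-T$ cannot grow with the support length of $\phi$, as the estimate sketched in [9] would suggest.

Our main result is the converse of Lemma 1.

**Theorem 1** *A function $\Pi:(0,\infty)\to(0,\infty]$ is the horizon of an MRA if and only if it satisfies (2.1) and (2.2). The scaling function can then be chosen real, $\omega$-regular for $\omega(\xi)=\xi^{1/300}$, and arbitrarily close to the sinc function in $L^2$.*

We derive it from a statement about arbitrary intervals.

**Theorem 2** *Let $G_1,G_2,\dots$ and $I_1,I_2,\dots$ be nonempty bounded open intervals, and put*
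$$\mathcal G=\{2^jG_i+k:\ i\ge1,\ j\ge0,\ k\in\mathbf Z\}.$$
*There is an MRA, with a scaling function as in Theorem 1, that has the following properties.*

1. *For each $i$, some $F_i\in\mathcal P_0$ vanishes on $G_i$ and on no larger open interval.*
2. *If $f\in\mathcal P_0$ vanishes on $I_r$, then it vanishes on the intersection of all members of $\mathcal G$ that contain $I_r$. If there is no such member, then $f=0$.*

Proof of Theorem 1 from Theorem 2: Let $\Pi$ satisfy (2.1) and (2.2). If $B=\emptyset$, take the sinc function.

Otherwise choose a countable set $B_0\subset B$ such that each point of $B$ is the limit of a nonincreasing sequence in $B_0$. A countable dense subset, together with the points isolated from the right, has this property. Let $G_i$ run through the intervals $(-b,b)$ with $b\in B_0$.

The components of $(0,\infty)\setminus B$ are nondegenerate intervals, so there are countably many. Let $I_r$ run through the intervals $(-T',T')$, where $T'>0$ is rational or is the left endpoint of a component. Let $\tilde\Pi$ be the horizon of the MRA given by Theorem 2.

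Property 1 gives $\tilde\Pi(T)\le b$ whenever $T\le b\in B_0$. Thus $\tilde\Pi\le\Pi$, with equality on $B$.

If $T\notin B$, the component of $T$ contains one of the chosen numbers $T'\le T$, and $\Pi(T')=\Pi(T)$. By (2.3), each member of $\mathcal G$ has the form $(k-b,k+b)$ with $b\in B$. If it contains $(-T',T')$, then $b-|k|\ge T'$. By (2.3) again, $b-|k|\in B$, and so $b-|k|\ge\Pi(T')$. Property 2 now gives $\tilde\Pi(T)\ge\tilde\Pi(T')\ge\Pi(T)$. □

## 3 Modification of the Shannon Model on Thin Sets

We identify subsets of $\mathbf T=\mathbf R/\mathbf Z$ with periodic subsets of $\mathbf R$. For such a set, $|E|$ is its measure in one period. Let $\nu$ run through an index set ordered like the positive integers. Let $N_\nu=2^{n_\nu}\ge2$ be nondecreasing powers of two, and let $\epsilon_\nu>0$ satisfy
$$\epsilon_\nu\le\frac1{8N_\nu},\qquad\sum_{\mu>\nu}(n_\mu+2)\epsilon_\mu\le\frac{\epsilon_\nu}2.\tag{3.1}$$
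Put $Y_\nu=(\frac12-\epsilon_\nu,\frac12+\epsilon_\nu)\subset\mathbf T$ and
$$E_\nu=Y_\nu\setminus\bigcup_{\mu>\nu}\ \bigcup_{j=0}^{n_\mu+1}\{y:2^jy\in Y_\mu\},\qquad E_{\nu,j}=\{y\in\mathbf T:2^jy\in E_\nu\}.$$
These sets are symmetric under $y\mapsto-y$. Doubling preserves measure on $\mathbf T$, so
$$\epsilon_\nu\le|E_\nu|=|E_{\nu,j}|\le2\epsilon_\nu .$$
The set $X_\nu=[-N_\nu,N_\nu]\cap\bigcup_{j=0}^{n_\nu}E_{\nu,j}\subset\mathbf R$ has measure at most $4N_\nu^2\epsilon_\nu$.

**Lemma 2** *Let $w_\nu$ be real functions such that $\hat w_\nu$ is bounded and supported in $[-N_\nu,N_\nu]$. There is an MRA with a real scaling function and the following properties.*

1. *If $\Gamma\in L^2(\mathbf T)$ vanishes off $E_\nu$, then $\Gamma\hat w_\nu$ is the Fourier transform of a member of $\mathcal P_0$.*
2. *Each $f\in\mathcal P_0$ is a sum $f_0+\sum_\nu\sum_{j=0}^{n_\nu}f_{\nu,j}$ of functions with disjoint spectra. Here $\hat f_0$ is supported in $[-\frac12,\frac12]$, and $\hat f_{\nu,j}(\xi)=\Gamma_{\nu,j}(\xi)\,2^j\hat w_\nu(2^j\xi)$, where $\Gamma_{\nu,j}$ is periodic and vanishes off $E_{\nu,j}$.*
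3. *We have $|\hat\phi|\le1$, and $\hat\phi=\mathbf 1_{[-1/2,1/2]}$ outside $\bigcup_\nu X_\nu$. Consequently,*
$$\int\big|\hat\phi-\mathbf 1_{[-1/2,1/2]}\big|^2e^{\omega(|\xi|)}d\xi\le16\sum_\nu N_\nu^2\,\epsilon_\nu\, e^{\omega(N_\nu)}.\tag{3.2}$$

Proof: We first show that the sets $E_{\nu,j}$, $0\le j\le n_\nu+1$, are pairwise disjoint. An intersection would give $y\in E_\nu$ with $2^my\in E_\mu$, where $0\le m\le n_\mu+1$ and $(\mu,m)\ne(\nu,0)$. The definition excludes this if $\mu>\nu$, and by symmetry if $m=0$. If $\mu\le\nu$ and $m\ge1$, then (3.1) puts $2^my$ within $1/4$ of an integer, and hence outside $E_\mu$.

Call $y\in\mathbf T$ *modified* if $y\in E_{\nu,j}$ for some $j\le n_\nu$ and $\hat w_\nu(2^j\xi)$ is not identically zero for $\xi\in y+\mathbf Z$. For such $y$, put $\Phi(\xi)=\hat w_\nu(2^j\xi)$ on $y+\mathbf Z$. On all other cosets, put $\Phi=\mathbf 1_{[-1/2,1/2]}$. Define
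$$\hat\phi(\xi)=\Phi(\xi)\Big(\sum_m|\Phi(\xi+m)|^2\Big)^{-1/2}.$$
Then $\phi$ is real and has orthonormal integer translates. Such a function generates an MRA if, almost everywhere, $\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi)$ with $m_0$ periodic and $|\hat\phi(2^{-s}\xi)|\to1$ as $s\to\infty$ [4, Chapter 7].

Both conditions use the following observation. If $|y|\le\frac14$ and $y\in E_{\nu,j}$ is modified, then $j\ge1$, and $2y\in E_{\nu,j-1}$ is also modified.

For the first condition, we check that $\Phi(2\xi)$ is a constant multiple of $\Phi(\xi)$ on $y+\mathbf Z$. There are three cases.

- If $2y\in E_{\nu,j}$ is modified and $j<n_\nu$, then $y\in E_{\nu,j+1}$. On this coset $\Phi(2\xi)$ either vanishes identically or equals $\Phi(\xi)$.
- If $2y\in E_{\nu,n_\nu}$ is modified, then $\Phi(2\xi)=0$ for $|\xi|>\frac12$. The point $y\in E_{\nu,n_\nu+1}$ is unmodified by disjointness.
- If $2y$ is unmodified, then $\Phi(2\xi)=0$ for $|\xi|>\frac14$. We may thus assume $|y|\le\frac14$, and the observation shows that $y$ is unmodified.

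For the second condition, let $|\xi|\le\frac12$. If $2^{-s}\xi\in E_{\nu,j}$ is modified, repeated use of the observation gives $s\le j\le n_\nu$ and $\xi\in E_{\nu,j-s}$. This determines $\nu$ and bounds $s$. Hence $\hat\phi(2^{-s}\xi)=1$ for all large $s$.

The three properties follow because $\mathcal P_0$ consists of those $f\in L^2$ for which $\hat f$ is a periodic multiple of $\Phi$. □

## 4 Construction of Signals with Prescribed Gaps

We now begin the proof of Theorem 2. Each $F_i$ is built in stages. A stage nearly cancels the sum of the earlier stages on an interval slightly larger than $G_i$. We first choose these larger intervals.

Relabel the $I_r$ so that each occurs infinitely often. We shall choose open intervals $G_i^r$ for $1\le i\le r$, with the convention $G_r^{r-1}=\mathbf R$. For $\alpha=(i,j,k)$ with $j\ge0$ and $k\in\mathbf Z$, put
$$G_\alpha=2^jG_i+k,\qquad G_\alpha^r=2^jG_i^r+k .$$
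Call $\alpha$ *$r$-critical* if $i\le r$, $G^r_\alpha$ has an endpoint in $[-r,r]$, and $G_\alpha^{r-1}$ does not contain $[-r,r]$. The endpoints of these intervals $G_\alpha^r$ are called the *$r$-critical endpoints*.

**Lemma 3** *The intervals can be chosen so that $\overline{G_i}\subset G_i^r\subset G_i^{r-1}$, the endpoints of $G_i^r$ are within $1/r$ of those of $G_i$, and the following properties hold.*

1. *There are finitely many $r$-critical $\alpha$, and no two of them share an endpoint.*
2. *If $\alpha$ is $r$-critical and $I_r\subset G_\alpha^r$, then $I_r\subset G_\alpha$.*

Proof: We use induction on $r$. Take $0<\mu<1/r$ such that $G_i^{r-1}$ contains the closed $2\mu$-neighborhood of $G_i$ for all $i\le r$. Form the $G_i^r$ by moving each of the $2r$ endpoints of the $G_i$ outward by its own amount in $(0,\mu)$.

An $r$-critical $\alpha$ must have $2^j\mu<2r$. It therefore lies in a finite set that does not depend on these amounts. For $\alpha$ in this set, the relation $I_r\not\subset G_\alpha$ persists under small enlargements. This gives Property 2 when the amounts are small. Property 1 holds when they also avoid finitely many hyperplanes. □

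Choose integers $2\le l_1<l_2<\cdots$ such that
$$\begin{gathered}\text{each }G_i^r,\ i\le r,\text{ has length between }1/l_r\text{ and }l_r/2,\\ \text{the $r$-critical endpoints cut $I_r$ into pieces of length at least }1/l_r.\end{gathered}\tag{4.1}$$
For $l_r\le l<l_{r+1}$, stage $l$ will treat the indices $i\le r$, using the intervals $G_i^r$.

Next we need a transition profile. In this section $c$ and $C$ denote positive absolute constants. For $t>0$ let
$$\kappa(t)=c_0\,t^{-1}\exp(-t^{1/3}-t^{-1/3}),\qquad h(t)=\int_t^\infty\kappa(s)\,ds,$$
where $c_0$ is chosen so that $h(0)=1$. By $\hat\kappa$ we mean the transform of $\kappa\mathbf 1_{(0,\infty)}$.

**Lemma 4** *The functions $\kappa$ and $h$ continue analytically to the sector $|\arg t|\le7\pi/6$ of the logarithmic surface, where*
$$|\kappa(t)|+|h(t)|\le Ce^{-c|t|^{1/3}},\qquad|\kappa(t)|+|1-h(t)|\le Ce^{-c|t|^{-1/3}}.\tag{4.2}$$
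*There is also $\xi_0\ge1$ such that*
$$|\hat\kappa(\xi)|\le Ce^{-c|\xi|^{1/4}}\quad(\xi\in\mathbf R),\qquad|\hat\kappa(\xi)|\ge e^{-C|\xi|^{1/4}}\quad(|\xi|\ge\xi_0).\tag{4.3}$$

Proof: In the sector, $\operatorname{Re}t^{\pm1/3}\ge|t|^{\pm1/3}\cos(7\pi/18)$. By Cauchy's theorem $\kappa$ has integral 1 along each ray, and integration along rays gives (4.2).

For $\xi>0$, rotate the path of the Fourier integral by putting $t=(2\pi\xi)^{-3/4}e^{-3\pi i/8}v$. With $\lambda=(2\pi\xi)^{1/4}e^{\pi i/8}$, this gives
$$\hat\kappa(\xi)=c_0\int_0^\infty e^{-\lambda(v+v^{-1/3})}\,e^{-v^{1/3}/\lambda}\,\frac{dv}v .$$
The function $v+v^{-1/3}$ has a unique nondegenerate minimum, of value $s_0>0$. The second exponential is bounded by 1 and tends to 1 locally uniformly as $\xi\to\infty$. Laplace's method gives $\hat\kappa(\xi)\sim C\lambda^{-1/2}e^{-s_0\lambda}$. Since $\kappa$ is real and integrable, (4.3) follows. □

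The difference between the exponent $1/3$ in (4.2) and the exponent $1/4$ in (4.3) will be decisive in Lemma 8.

Let $\tau_1$ be a large power of two, and put
$$\tau_{l+1}=\tau_l^{18},\qquad\theta_l=\exp(-\tau_l^{5/72}),\qquad\eta_l=\exp(-\tau_l^{1/12}).$$
Within stage $l$ we drop the subscript and write $N=\tau^{18}$ and $d=\tau^{-10}$. Note that
$$l\le\log\tau,\qquad\theta_{l+1}=\exp(-\tau^{5/4}),\qquad\eta_{l+1}=\exp(-\tau^{3/2}).$$
All estimates in this section hold once $\tau_1$ exceeds an absolute constant.

We apply Section 3 to the pairs $\nu=(l,i)$, $1\le i\le l$, in lexicographic order, with $N_\nu=\tau_{l+1}$ and $\epsilon_\nu=\theta_l\tau_l^{-i}$. Then (3.1) holds, and $\theta_l^2\le|E_\nu|\le\theta_l$.

Since $18/300<5/72$, the right side of (3.2) is finite for $\omega(\xi)=\xi^{1/300}$, and it tends to zero as $\tau_1\to\infty$. So $\phi$ will have the properties stated in Theorem 1, whatever the $w_\nu$ are. Moreover, every power of $|\xi|$ is integrable over $\bigcup X_\nu$. Hence all signals in $\mathcal P_0$, and its reproducing kernel, will be infinitely differentiable.

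Put $w_{(l,i)}=0$ if stage $l$ does not treat $i$. Otherwise let $(a,b)$ be the interval used for $i$ at this stage. Let $F$ be the sum of the earlier increments for $i$, with $F=0$ at the first stage that treats $i$. Our induction hypothesis is
$$\begin{gathered}F\text{ is real},\qquad\operatorname{supp}\hat F\subset[-\tau,\tau],\qquad\|\hat F\|_1\le1,\\ |F|\le\eta^3\text{ within distance }1/\tau\text{ of the interval used at stage }l-1.\end{gathered}\tag{4.4}$$
At the first stage that treats $i$, the last interval is understood to be $\mathbf R$. In all cases it contains $(a,b)$. Define
$$\begin{aligned}S^-(t)&=-F(t)\,h\Big(\frac{a-t}{\tau d}\Big)+\frac\eta d\,\kappa\Big(\frac{a-t}d\Big),\\ S^0(t)&=-F(t),\\ S^+(t)&=-F(t)\,h\Big(\frac{t-b}{\tau d}\Big)+\frac{2\eta}d\,\kappa\Big(\frac{t-b}d\Big).\end{aligned}\tag{4.5}$$
Let $S$ equal $S^-$ for $t<a$, $S^0$ on $[a,b]$, and $S^+$ for $t>b$. Finally set
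$$\hat w_\nu=\hat S\,\mathbf 1_{[-N,N]}.$$
The two pulses in (4.5) mark the ends of the gap. They also bound $\hat S$ from below, which will let us control an arbitrary signal of $\mathcal P_0$.

**Lemma 5** *Under (4.4), we have*
$$|\hat S(\xi)|\le C\eta\, e^{-c|d\xi|^{1/4}}\quad(\xi\in\mathbf R),\qquad|\hat S(\xi)|\ge\tfrac12\eta\, e^{-C|d\xi|^{1/4}}\quad(|d\xi|\ge\xi_0).\tag{4.6}$$
*Furthermore, there is a real function $g_\nu$ with $\hat g_\nu=\Gamma\hat w_\nu$, where $\Gamma\in L^2(\mathbf T)$ vanishes off $E_\nu$, such that*
$$\|\hat g_\nu\|_1+\|\hat g_\nu\|_2\le\eta^{1/2},\qquad|g_\nu-S|\le e^{-c\tau^2}\ \text{ on }[a-d,b+d].\tag{4.7}$$

Proof: Write $S$ as $-\chi F$ plus the two pulses. Here $\chi=1$ on $[a,b]$, and elsewhere $\chi$ is given by the factors $h$ in (4.5). The transform of the sum of the pulses has modulus between $\eta|\hat\kappa(d\xi)|$ and $3\eta|\hat\kappa(d\xi)|$. By (4.2) and (4.4),
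$$\|\chi F\|_1\le(l+2)\eta^3+Ce^{-c\tau^{8/3}}\le\eta .$$
This proves the upper bound for $|d\xi|\le1$.

Differentiating $\chi$ gives $|\hat\chi(\xi)|\le|\hat\kappa(\tau d\xi)|/(\pi|\xi|)$. Convolution with $\hat F$ then yields
$$|\widehat{\chi F}(\xi)|\le C\exp\big(-c\tau^{1/4}|d\xi|^{1/4}\big),\qquad|d\xi|\ge1 .$$
Since $\log(1/\eta)=\tau^{1/12}$, this term is negligible, and (4.6) follows from (4.3).

For a trigonometric polynomial $p$ of degree at most $l$ and a set $E\subset\mathbf T$ of positive measure, the Turán–Nazarov inequality [12] gives
$$|\hat p(0)|\le(C/|E|)^{2l}\sup_E|p| .$$
Apply it to the subset of $E_\nu$ where $|p|^2$ is at most twice its mean over $E_\nu$. We obtain
$$|\hat p(0)|\le(C/\theta^2)^{2l+1}\|p\|_{L^2(E_\nu)}\le\eta^{-1/4}\|p\|_{L^2(E_\nu)} .$$
By the Riesz representation theorem, there is $\Gamma=\sum\gamma_ke^{-2\pi ik\xi}$ vanishing off $E_\nu$ such that
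$$\|\Gamma\|_2\le\eta^{-1/4},\qquad\gamma_k=\delta_{k0}\quad(|k|\le l).$$
As $E_\nu$ is symmetric, we may replace the $\gamma_k$ by their real parts. Both norms of $\hat g_\nu$ are at most $CN\eta^{3/4}$, which gives the first part of (4.7).

Since $dN=\tau^8$, (4.6) shows that $g_\nu$ differs uniformly from $\sum_k\gamma_kS(\cdot-k)$ by at most $e^{-c\tau^2}$. For $t\in[a-d,b+d]$ and $|k|>l$, the point $t-k$ is at distance at least $|k|/2$ from $[a,b]$, by (4.1). By (4.2), these terms contribute at most $e^{-c\tau^3}$ in total. The only remaining term is $S(t)$. □

We take $g_\nu$ as the increment of stage $l$. The function $F+S$ vanishes on $[a,b]$. By (4.2), its modulus is at most $e^{-c\tau^{8/3}}$ within distance $1/N$ of this interval. Hence
$$|F+g_\nu|\le2e^{-c\tau^2}\le\eta_{l+1}^3$$
there. Together with $\sum_l\eta_l^{1/2}\le1$, this gives (4.4) at the next stage.

All $w_\nu$ are now defined, and we take the MRA of Lemma 2.

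Proof of Property 1 in Theorem 2: The series $F_i=\sum_lg_{(l,i)}$, taken over the stages that treat $i$, converges uniformly and in $L^2$. Its sum lies in $\mathcal P_0$ by Lemma 2, and it vanishes on $G_i$ by (4.4).

At the points $a-d$ and $b+d$ of stage $l$ we have $|F+S|\ge\kappa(1)\eta/d-\eta^3\ge\eta$. The error in (4.7) and all later increments total at most $e^{-c\tau^2}+2\eta_{l+1}^{1/2}<\eta$. So $F_i$ is nonzero at these points. As $l\to\infty$, they approach the two endpoints of $G_i$ from outside. □

## 5 Reconstructability up to the Prescribed Gaps

Let $I$ be one of the intervals $I_r$, and let $f\in\mathcal P_0$ vanish on $I$, with $\|f\|_2\le1$. Let $K$ be the intersection of the members of $\mathcal G$ that contain $I$, with $K=\mathbf R$ if there is none. Since $f$ is continuous, it suffices to prove $f(x_0)=0$ for an interior point $x_0$ of $K$.

Fix $R\ge1$ with $I\cup\{x_0\}\subset(-R,R)$. We work at stage $l=l_r$, where $I_r=I$ and $r\ge R$ is large. Constants may now depend on $R$, but not on $r$.

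The plan is to approximate $f$ by a piecewise analytic function with few break points. Each analytic piece that meets $I$ in a long enough interval will be small near $x_0$. We then compare these pieces with $f$.

An *atom* is a triple $\alpha=(i,j,k)$ with $i\le r$, $1\le2^j\le\tau^{14}$ and $k\in\mathbf Z$. Put $S_\alpha(t)=S((t-k)/2^j)$, where $S$ is the function built for $(l,i)$. We write $\Lambda=2^jd$, so that atoms have $\Lambda\le\tau^4$.

**Lemma 6** *There are a function $A$, with $\|A\|_2\le1$ and $\operatorname{supp}\hat A\subset[-\tau,\tau]$, and coefficients $c_\alpha$ indexed by the atoms, such that*
$$|c_\alpha|\le C\theta^{1/2}\eta^{-1}e^{C\Lambda^{1/4}},\qquad\Big\|f-A-\sum_\alpha c_\alpha S_\alpha\Big\|_\infty\le e^{-c\tau^{5/4}}.\tag{5.1}$$

Proof: Decompose $f$ by Property 2 of Lemma 2. We put $f_0$ and the parts from stages before $l$ into $A$. By the Cauchy–Schwarz inequality, the parts from stages after $l$ have total supremum norm at most
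$$\sum_{\nu=(l',i),\ l'>l}2N_\nu\epsilon_\nu^{1/2}\le\theta_{l+1}^{1/3}=e^{-\tau^{5/4}/3}.$$

Consider a part $f_{\nu,j}$ from stage $l$, with periodic factor $\Gamma$. Here $2^j\le N$. Every progression $2^j(y+\mathbf Z)$ contains a point $\xi$ with
$$\xi_0/d\le|\xi|\le\min(N,\ \xi_0/d+2^j).$$
The lower bound in (4.6) and $\|f_{\nu,j}\|_2\le1$ therefore give $\|\Gamma\|_{L^2(\mathbf T)}\le C\eta^{-1}e^{C\Lambda^{1/4}}$. Since $\Gamma$ vanishes off a set of measure at most $\theta$,
$$\|\Gamma\|_{L^1(\mathbf T)}\le C\theta^{1/2}\eta^{-1}e^{C\Lambda^{1/4}}.\tag{5.2}$$
Summing the upper bound in (4.6) over unit intervals, we get for every integer $M\ge1$
$$\int_{|\xi|\ge M}\big|\Gamma(\xi)\,2^j\hat S(2^j\xi)\big|\,d\xi\le CN\exp\big(C\Lambda^{1/4}-c(\Lambda M)^{1/4}\big).\tag{5.3}$$

If $\Lambda>\tau^4$, take $M=\tau$. The right side of (5.3) is then at most $e^{-c\tau^{5/4}}$. We put the frequencies $|\xi|\le\tau$ of $f_{\nu,j}$ into $A$ and count the rest as error.

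If $\Lambda\le\tau^4$, take $M=N/2^j$, so that $\Lambda M=\tau^8$. By (5.3), replacing $w_\nu$ by $S$ changes $f_{\nu,j}$ uniformly by at most $e^{-c\tau^2}$. The result is $\sum_kc_{(i,j,k)}S_{(i,j,k)}$, where $\Gamma=\sum_kc_{(i,j,k)}e^{-2\pi ik\xi}$. These coefficients are bounded by (5.2).

Stage $l$ has $O(\log^2\tau)$ parts, so the total error is as claimed. Finally, $\hat A$ is a restriction of $\hat f$, which gives $\|A\|_2\le1$. □

Let $Z$ be the set of endpoints of the intervals $G_\alpha^r$, as $\alpha$ runs through the atoms. It is periodic and has $O(\log^2\tau)$ points per period. Put $\sigma=(\log\tau)^{-4}$, and call a real point *regular* if its distance from $Z$ is at least $2\sigma$. Since $l\le\log\tau$, for large $r$ every interval of length $1/l$ contains the $\sigma$-neighborhood of a regular point.

The function $S^0$ is entire. We continue $S^-$ and $S^+$ from their half-lines through the upper half-plane, which defines them at all real points other than $a$ and $b$. For real $u\notin Z$, let $S_\alpha^{[u]}(z)$ be $S^-$, $S^0$ or $S^+$ evaluated at $(z-k)/2^j$, according as $u$ lies to the left of, inside, or to the right of $G_\alpha^r$. Set
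$$\Psi_u=A+\sum_\alpha c_\alpha S_\alpha^{[u]}.$$
This is the continuation, through the upper half-plane, of the piece at $u$ of the approximation in Lemma 6.

**Lemma 7** *Let $u$ be regular with $(u-\sigma,u+\sigma)\subset I$, and let $x\in(-R,R)$ be regular. If $r$ is large, then $|\Psi_u(x)|\le e^{-\tau}$.*

Proof: Let $\Omega$ be the union of the strip $0<\operatorname{Im}z<1$ and the disc $|z-x|<\sigma$. Since $x$ is regular, all arguments of $h$ and $\kappa$ stay in the sector of Lemma 4 for $z\in\Omega$. The functions $A$ and $F$ are bounded by $e^{C\tau}$ for $|\operatorname{Im}z|\le1$, and $|c_\alpha|\le e^{C\tau}$.

For fixed $i$ and $j$, at most $l\tau^{14}$ values of $k$ give the branch $S^0$. By (4.2), every other term is at most
$$e^{C\tau}\exp\big(-c\,|(z-z_\alpha)/\tau^5|^{1/3}\big),$$
where $z_\alpha$ is the relevant endpoint of $G_\alpha^r$. Summing over $k$, $j$ and $i$, we see that $\Psi_u$ is holomorphic in $\Omega$ and bounded by $e^{C\tau}$.

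The function $\Psi_u$ extends continuously from the strip to $(u-\sigma,u+\sigma)$. There it equals $A+\sum c_\alpha S_\alpha$, whose modulus is at most $e^{-c\tau^{5/4}}$ by (5.1).

Seen from a point $z$ with $|\operatorname{Re}z|\le R+1$ and $\sigma/4\le\operatorname{Im}z\le\frac12$, this segment has harmonic measure at least $c\sigma^2$ in the strip. The two-constants theorem gives
$$\log|\Psi_u(z)|\le C\tau-c\sigma^2\tau^{5/4}.$$
This holds on one third of the circle $|z-x|=\sigma/2$. Since $\log|\Psi_u|$ is subharmonic,
$$\log|\Psi_u(x)|\le C\tau-\tfrac13c\sigma^2\tau^{5/4}\le-\tau .\qquad\square$$

Fix a regular point $x\in(-R,R)$. Let $\mathcal A$ be the set of atoms for which $G_\alpha^r$ has an endpoint in $[-R,R]$. It has $O(\log^2\tau)$ elements. Let $\mathcal A^*$ consist of the $r$-critical members of $\mathcal A$ with $\Lambda\le1$. Put
$$v_\alpha=c_\alpha S^0\Big(\frac{x-k}{2^j}\Big),\qquad D(u)=\sum_{\alpha\in\mathcal A^*,\ u\in G_\alpha^r}v_\alpha .$$

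**Lemma 8** *For $u\in(-R,R)\setminus Z$, we have*
$$\Psi_u(x)=f(x)+D(u)+O(\theta^{1/3}).\tag{5.4}$$
*Moreover, $v_\alpha=O(\theta^{1/2})$ whenever $\Lambda\le1$ and $x\in G_\alpha^{r-1}$.*

Proof: Since $l=l_r$, (4.4) gives $|S^0|\le\eta^3$ on $G_i^{r-1}$. For $\Lambda\le1$ we have $|c_\alpha|\le C\theta^{1/2}/\eta$, and the last assertion follows.

By (5.1),
$$\Psi_u(x)-f(x)=\sum_{\alpha\in\mathcal A}c_\alpha\big(S_\alpha^{[u]}(x)-S_\alpha(x)\big)+O(e^{-c\tau^{5/4}}),$$
because $u$ and $x$ select the same branch for all other atoms. We estimate the terms in two cases.

Suppose first that $\Lambda\le1$. On the real axis the continued branches satisfy $|S^\pm|\le C\eta/d$. Indeed, $h$ and $\kappa$ are bounded, and $|F|\le\eta^3$ within distance $1/\tau$ of the relevant endpoint. Farther away, $|F|\le1$ and the factor $h$ is at most $Ce^{-c\tau^{8/3}}$. It follows that $|S|\le C\eta/d$ as well.

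The term is therefore $O(\theta^{1/2}/d)$ if $u\notin G_\alpha^r$, and $v_\alpha+O(\theta^{1/2}/d)$ if $u\in G_\alpha^r$. If $\alpha$ is not $r$-critical, then $x\in[-r,r]\subset G_\alpha^{r-1}$, so $v_\alpha=O(\theta^{1/2})$.

Suppose next that $\Lambda>1$. Then $G_\alpha^r$ has length greater than $\tau^{10}/l>2R$, so exactly one of its endpoints lies in $[-R,R]$. The term is either zero or has modulus $|c_\alpha|\,|S^\pm(t)-S^0(t)|$, where $t=(x-k)/2^j$.

The point $t$ is within $2Rd/\Lambda<1/\tau$ of the corresponding endpoint of $(a,b)$. By (4.4) and the second bound in (4.2),
$$|S^\pm(t)-S^0(t)|\le C\,\frac\eta d\,e^{-c\Lambda^{1/3}}.$$
By (5.1), the term is at most
$$C\,\frac{\theta^{1/2}}d\exp\big(C\Lambda^{1/4}-c\Lambda^{1/3}\big)\le C\,\frac{\theta^{1/2}}d .$$

Since $\theta^{1/2}d^{-1}\log^2\tau=O(\theta^{1/3})$, summation gives (5.4). □

Proof of Property 2 in Theorem 2: For large $r$, choose a regular point $x\in K\cap(-R,R)$ with $|x-x_0|\le1/l$. The $r$-critical endpoints cut $I$ into pieces on each of which $D$ is constant. By (4.1), each piece contains a point $u$ to which Lemma 7 applies. Thus (5.4) gives
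$$f(x)+D(u)=O(\theta^{1/3})\quad\text{on every piece.}\tag{5.5}$$

Let $\alpha\in\mathcal A^*$. If $G_\alpha^r$ has an endpoint in $I$, then $D$ jumps there by exactly $\pm v_\alpha$, by Property 1 of Lemma 3. Hence (5.5) gives $v_\alpha=O(\theta^{1/3})$.

If $G_\alpha^r$ meets $I$ and has no endpoint in $I$, then it contains $I$. By Property 2 of Lemma 3, $G_\alpha$ also contains $I$. So $x\in K\subset G_\alpha\subset G_\alpha^{r-1}$, and Lemma 8 gives $v_\alpha=O(\theta^{1/2})$.

All terms of $D(u)$ in (5.5) are therefore small, and $f(x)=O(\theta^{1/3}\log^2\tau)$. Letting $r\to\infty$ through the indices with $I_r=I$, we obtain $f(x_0)=0$. □

This completes the proofs of Theorems 2 and 1.

## 6 Dependence of the Horizon on Regularity

Theorem 1 shows that one Gevrey class already contains every possible horizon. We now determine exactly when $\omega$-regularity forces some extrapolation. The first half of the answer is a direct consequence of a classical theorem.

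**Theorem 3** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing.*

1. *If $\int_1^\infty\omega(\xi)\xi^{-2}d\xi=\infty$, every $\omega$-regular scaling function has $\Pi\equiv\infty$.*
2. *If the integral is finite, some real $\omega$-regular scaling function has $\Pi(T)=T$ for all $T>0$.*

Proof: For Part 1 we use the theorem of Levinson and Beurling [7, Chapter VII]. It states that $g=0$ if $\hat g\in L^1$, $g$ vanishes on an interval, and
$$\int_1^\infty\log\Big(\int_s^\infty|\hat g(\xi)|\,d\xi\Big)\frac{ds}{s^2}=-\infty .$$
Let $f\in\mathcal P_0$ vanish on an interval, and write $\hat f=\Gamma\hat\phi$ with $\Gamma\in L^2(\mathbf T)$. If $\psi$ is smooth with sufficiently small support, then $g=f*\psi$ also vanishes on an interval. Since $\Gamma\hat\psi\in L^2(\mathbf R)$, the Cauchy–Schwarz inequality gives $\int_s^\infty|\hat g|=O(e^{-\omega(s)/2})$. So $g=0$ for every such $\psi$, and $f=0$.

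For Part 2 we apply Section 3 with indices $l\ge l_0$ and
$$N_l=2^l,\qquad\epsilon_l=\exp(-\omega(2^l)-l^2).$$
Put $q_l=\lceil3\log(1/\epsilon_{l+1})\rceil$. The hypothesis gives $\sum q_l/N_l<\infty$. Choose $l_0$ so large that (3.1) holds and $\sum_{l>l_0}2q_l/N_l<\frac14$. By (3.2), every scaling function produced by Lemma 2 with these parameters is $\omega$-regular.

Let $t_{l_0}=\frac12$ and $t_l=t_{l-1}-2q_l/N_l$. We use the standard cutoffs made by repeated averaging [5, Chapter 1]. Convolve the indicator of $|t|\le(t_l+t_{l-1})/2$ with $q_l$ copies of the uniform probability density on $[-1/N_l,1/N_l]$. The result $\chi_l$ takes values in $[0,1]$, equals 1 for $|t|\le t_l$, and vanishes for $|t|\ge t_{l-1}$. It satisfies
$$|\hat\chi_l(\xi)|\le\Big(\frac{N_l}{2\pi|\xi|}\Big)^{q_l}.$$

Start with $\hat w_{l_0}=\mathbf 1_{E_{l_0}}\mathbf 1_{[-1,1]}$. Writing $F_l=w_{l_0}+\dots+w_l$, define recursively
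$$S_l=-\chi_lF_{l-1},\qquad\hat w_l=|E_l|^{-1}\,\mathbf 1_{E_l}\,\mathbf 1_{[-N_l,N_l]}\,\hat S_l .$$
The $w_l$ are real and have disjoint spectra. Let $M_l=\|\hat F_l\|_1$ and $\rho_l=\sup_{|t|\le t_l}|F_l(t)|$.

Without the factor $\mathbf 1_{[-N_l,N_l]}$, the function $w_l$ would be $\sum_k\gamma_kS_l(\cdot-k)$ with $\gamma_0=1$. This sum equals $-F_{l-1}$ on $[-t_l,t_l]$. For $|\xi|\ge N_l$ we have $|\hat S_l(\xi)|\le M_{l-1}(N_l/(\pi|\xi|))^{q_l}$. Summing over unit intervals gives
$$\rho_l\le4N_lM_{l-1}\pi^{-q_l}\le M_{l-1}\epsilon_{l+1}^2,\qquad l>l_0 .$$
Hence $|\hat w_{l+1}|\le\rho_l/\epsilon_{l+1}\le M_l\epsilon_{l+1}$, and $M_{l+1}\le M_l(1+2N_{l+1}\epsilon_{l+1})$. So the $M_l$ are bounded, and $\sum\hat w_l$ converges in $L^1$ and in $L^2$. The sum $F=\sum w_l$ is continuous and nonzero, and it vanishes on $[-\frac14,\frac14]$.

Let $G$ be the maximal open interval about 0 on which $F$ vanishes. Reflecting or translating all the $w_l$ leaves their spectra unchanged. We may therefore assume that $G$ has a finite right endpoint $b$, and that the numbers $2^jb$ are dense modulo 1.

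Apply Lemma 2 to these $w_l$. Its first property gives $w_l\in\mathcal P_0$, so $F\in\mathcal P_0$. For $j\ge0$, the signal $F((t-k)/2^j)\in\mathcal P_0$ has $2^jG+k$ as a maximal zero interval. Given $0<T<T'$, choose $j$ large and $k$ so that $2^jb+k\in(T,T')$ and this interval contains $(-T,T)$. Then $\Pi(T)\le T'$, and so $\Pi(T)=T$. □

## 7 Examples

The Shannon model has $B=\emptyset$. The Haar and Daubechies models have $B=\{1,2,3,\dots\}$ and $\Pi(T)=\lceil T\rceil$. By Theorem 1, each of the following is also the set of barriers of a real Gevrey scaling function.

1. Let $B=\{m/3:\ m\ge1,\ 3\nmid m\}$. Extrapolation crosses every integer and stops at the next third. For instance, $\Pi(1)=4/3$.
2. Let $B$ consist of the positive numbers whose fractional part has a binary expansion without two consecutive ones. The barriers form a periodic Cantor set. The same is possible for any closed subset of $\mathbf T$ that doubling maps into itself.
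3. Let $B=\{\frac12,1,2,3,\dots\}$. Then $\Pi(\frac12)=\frac12$, while $\Pi(\frac32)=2$. Whether a half-integer can be crossed depends on the length of the record.

Theorem 2 also gives asymmetric models. Let the $G_i$ be all intervals with a rational left endpoint and an integer right endpoint. Let the $I_r$ be all intervals with rational endpoints. Then, for any real $p<q$, the largest open interval around $(p,q)$ determined by data on $(p,q)$ is $(p,\lceil q\rceil)$. Such signals can be extrapolated forward to the next integer, but not backward.

## 8 Conclusion

We have characterized the extrapolation horizons of orthonormal dyadic MRAs by conditions (2.1) and (2.2). The scale enters only through $\Pi_J(T)=2^{-J}\Pi(2^JT)$. Regularity measured by a nondecreasing Fourier weight guarantees either an infinite horizon or no gain at all, and the dividing line is quasi-analyticity.

These results concern uniqueness from exact data and give no stability estimate. The exponent $1/300$ has not been optimized. We have also not determined which horizons remain possible when the scaling function is required to lie in the Schwartz class.
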